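# One Scan for Every Graph: Sequence Models Simulate Recurrences on Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent layer propagates information along a directed path. Graph sequence models apply such layers to graphs by first turning the graph into a sequence, and it has been unclear how much long-range propagation survives this step. We show that all of it can be kept, to any relative accuracy, if the tokenizer may repeat nodes. Take any weighted directed graph on $n$ nodes and any absolutely convergent linear recurrence $y=x+Py$ on it. There is a sequence, containing each node $\varepsilon^{-2}\log^{O(1)}n$ times, on which one causal pass with a scalar state returns $y$ with relative error $\varepsilon$, simultaneously for all inputs $x$. Error is measured in a variation norm that extends Dirichlet energy to directed graphs. The bound does not depend on the number of edges, the weights, or the range of the dependencies. In matrix terms, every nonsingular M-matrix has an approximate inverse that is a product of two row-sparse matrices. The sequence length is optimal up to logarithmic factors. In contrast, a recurrent model on one node ordering or one cluster tree needs nearly linear state.

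## 1 Introduction

Behrouz et al. (2024) describe a Graph Sequence Model (GSM) as a tokenizer, a local encoder and a global sequence encoder. Their sensitivity analysis shows that influence between tokens in a state space model (SSM) is governed by their positions in the sequence. They therefore look for a tokenization under which this influence reflects the graph, and propose traversals of a Hierarchical Affinity Clustering (HAC) tree. Their connectivity guarantee for recurrent models needs an ordering of small node locality, which many graphs lack.

There is a precise way to say what such a tokenization should achieve. The sensitivity matrix of an SSM is the resolvent $(I-P)^{-1}$ of a weighted directed path. Its counterpart on a general graph is that graph's resolvent (Lahoti et al., 2025), which sums the influence carried by all walks. Personalized PageRank, label propagation and the value function of a Markov chain all have this form. So we ask:

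*Can a recurrence on one short sequence reproduce a recurrence on an arbitrary directed graph?*

Direction is a serious obstacle. Directed graphs have cycles, their resolvents are not symmetric, and walks can take exponentially long to end even when all edges have equal weight. We prove that the answer is nevertheless yes.

**Contributions and Roadmap.** §2 defines the model and the error. §3.1 states the main theorem: one scan over a nearly linear number of tokens suffices on every directed graph. §3.2 shows that single orderings and cluster trees do not suffice, even with deep nonlinear recurrences. §3.3 shows that our number of tokens is nearly optimal. §4 outlines the tokenizer and combines it with message passing to reach high precision. Appendix B discusses earlier work, and Appendices C and D contain the proofs.

## 2 Encoding Graph Recurrences as Sequences

### 2.1 Tokenization and Encoding

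Let $V$ be a set of $n\ge2$ nodes with features $x\in\mathbb R^V$. Several channels can be treated one at a time. A *tokenization* is a sequence of nodes $\pi(1),\dots,\pi(N)$, with repetitions allowed, in which position $t$ carries a positional encoding $(\lambda_t,k_t,q_t)\in\mathbb R^3$. It depends on the weighted graph and not on $x$. The encoder is one fixed causal recurrence followed by sum pooling:

$$s_0=0,\qquad s_t=\lambda_ts_{t-1}+k_tx_{\pi(t)},\qquad \hat y_v=\sum_{t:\pi(t)=v}q_ts_t .$$

We call this a *scan*. It computes $\hat y=Sx$, where $S$ is its sensitivity matrix.

Every factorization $S=QK^\top$ gives a scan. For each column $j$, first list the nodes with $K_{vj}\neq0$, using $(k,q)=(K_{vj},0)$. Then list those with $Q_{vj}\ne0$, using $(k,q)=(0,Q_{vj})$. Set $\lambda=0$ at the first token of each column and $\lambda=1$ elsewhere. A node occurs once for each nonzero in its rows of $Q$ and $K$.

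### 2.2 Graph Recurrences

The target is the solution of $y=x+Py$, where the entrywise absolute value $|P|$ has spectral radius below one. It is convenient to normalize this system.

**Definition 1.** A matrix $M\in\mathbb R^{V\times V}$ is *balanced* if it is nonsingular, its off-diagonal entries are nonpositive, and its row sums and column sums are nonnegative.

For $P\ge0$, put $\xi=(I-P)^{-1}\mathbf 1$ and $\zeta=(I-P^\top)^{-1}\mathbf 1$. Then

$$M=\operatorname{diag}(\zeta)\,(I-P)\operatorname{diag}(\xi) \tag{1}$$

is balanced, with row sums $\zeta$ and column sums $\xi$. Signed weights reduce to this case (Appendix C.6).

### 2.3 Measuring the Error

For $T\subseteq V$, let $M_T$ be the Schur complement of $M$ onto $T$, padded with zeros. It describes the same recurrence observed only on $T$.

**Definition 2.** The *variation norm* of $f\in\mathbb R^V$ is
$$\|f\|_M=\max_{T\subseteq V}\,(f^\top M_Tf)^{1/2}.$$
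A model has *error at most $\varepsilon$* for $M$ if $\|\hat y(x)-M^{-1}x\|_M\le\varepsilon\|M^{-1}x\|_M$ for every $x$.

If $M$ is symmetric, the maximum is attained at $T=V$, and we recover the usual energy norm. On a directed path with unit weights, $2\|f\|_M^2$ is the largest sum of squared increments along a subsequence of $(0,f_1,\dots,f_n,0)$. In general the norm tests the output at every resolution. The error is relative to the true output, so the requirement remains strict when large inputs cancel.

## 3 Choosing a Tokenizer

### 3.1 Repeating Nodes Suffices on Every Graph

**Theorem 1.** *For every balanced $M$ and every $\varepsilon\in(0,1)$, there are matrices $Q,K$ with $O(\varepsilon^{-2}\log^{31}n)$ nonzeros in each row such that*
$$\|QK^\top x-M^{-1}x\|_M\le\varepsilon\|M^{-1}x\|_M\qquad\text{for all }x.$$
*Hence some scan in which each node occurs $O(\varepsilon^{-2}\log^{31}n)$ times has error at most $\varepsilon$. A randomized algorithm finds it in an expected $\operatorname{poly}(n,1/\varepsilon)$ real arithmetic operations.*

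The implied constant is absolute. We have not optimized the exponent.

**Corollary 1.** *Let $P$ be any real matrix such that $|P|$ has spectral radius below one. There is a scan with the same bound on repetitions such that $\|I-S(I-P)\|\le\varepsilon$, in an operator norm that depends only on $P$. In particular, every eigenvalue of $S(I-P)$ is within $\varepsilon$ of $1$.*

The theorem also controls individual sensitivities.

**Corollary 2.** *With $G=M^{-1}$, the scan of Theorem 1 satisfies*
$$\Big|\frac{\partial\hat y_u}{\partial x_v}-G_{uv}\Big|\le\varepsilon\sqrt{G_{uu}G_{vv}}\qquad\text{for all }u,v.$$

**Takeaway.** For linear propagation, one causal layer with one state variable is enough on every graph. No locality, acyclicity or reversibility is needed.

### 3.2 One Ordering or One Tree Does Not Suffice

**Definition 3.** A differentiable model has *cut rank at most $r$* if the nodes can be ordered so that, for every prefix $X$, the Jacobian blocks $\partial\hat y_X/\partial x_{V\setminus X}$ and $\partial\hat y_{V\setminus X}/\partial x_X$ at $x=0$ have rank at most $r$.

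A stack of $L$ bidirectional recurrent layers with state dimension $d$, run on one ordering, has cut rank at most $Ld$, because only the states cross a cut.

Now take a cluster tree with $t$ levels, in which each cluster's token is a $d$-dimensional function of the features in that cluster. A prefix of the leaf order splits at most one cluster per level. Encoding each root-to-leaf sequence separately therefore gives cut rank at most $td$. Running $L$ recurrent layers along each level, and pooling over a node's ancestors, gives cut rank at most $t(L+1)d$. These cases cover the DFS tokenization of a HAC tree, and its BFS tokenization with a recurrent encoder. There $t=O(\log n)$.

**Theorem 2.** *For all integers $r,m\ge1$, there is a symmetric balanced matrix on a graph with $O(rm)$ nodes and maximum degree three for which every model of cut rank at most $r$ has error at least $1-6/m$.*

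The ordering, the tree and all parameters may depend on the graph.

**Takeaway.** In the worst case, error $1/2$ requires total state $\Omega(n)$ on one ordering and $\Omega(n/\log n)$ on a HAC tree. Polylogarithmically many overlapping copies of each node reduce the state to one number.

### 3.3 How Many Tokens Are Needed?

**Theorem 3.** *For all large even $n$ and all $n^{-1/6}\le\varepsilon\le1/100$, there is a balanced matrix on a directed acyclic graph with $n$ nodes for which every scan of error at most $\varepsilon$ has $\Omega(n/\varepsilon^2)$ tokens.*

**Takeaway.** Theorem 1 is optimal in both $n$ and $\varepsilon$, up to powers of $\log n$.

## 4 Building and Using the Tokenizer

### 4.1 Tokenization by Overlapping Soft Clusters

The construction has four steps.

1. We build an undirected graph $F$ whose energy norm is within polylogarithmic factors of the variation norm.
2. We eliminate the nodes in random order. This writes $M^{-1}$ as a sum of products of forward and backward hitting probabilities. Each thin horizontal slice of a hitting probability has small energy in every Schur complement at once.
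3. We sample overlapping soft clusters of $F$. They give a row-sparse dictionary $Z$ in which every slice has a small expansion, using only atoms anchored in its support.
4. These expansions give an exact identity $M^{-1}=ZCZ^\top$. The matrix $C$ may be dense, but even $|C|$ has polylogarithmic operator norm. Sampling its entries yields $Q$ and $K$.

The logarithms count shrinking node sets, records of a permutation, probability scales between $1/n$ and $1$, and repetitions. This is why the weights never enter the bound.

### 4.2 Hybrid Models

Consider a block consisting of one message-passing step and one scan:
$$y^{(0)}=0,\qquad y^{(k+1)}=y^{(k)}+S\big(x+Py^{(k)}-y^{(k)}\big).$$

**Corollary 3.** *With $S$ from Corollary 1, $k$ blocks have relative error at most $\varepsilon^k$ in the norm of that corollary. If $P\ge0$, $\varepsilon=1/2$ and $\tau=\|(I-P)^{-1}\|_\infty$, then $O(\log(n\tau/\delta))$ blocks give $\|y^{(k)}-y\|_\infty\le\delta\|y\|_\infty$.*

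Iterating $y\leftarrow x+Py$ alone can take order $\tau$ steps to reach constant accuracy.

## 5 Conclusion

An absolutely convergent linear recurrence on any directed graph can be approximated by a scalar recurrence on a sequence of nearly linear length. The tokenizer achieves this by placing each node in several overlapping groups.

The result concerns representation and does not address learning. Its logarithmic factor is large, and the tokenization depends on the edge weights, so input-dependent gates would require recomputing it. Constructing it in nearly linear time remains open.

## A Backgrounds

We write $\ell=\log_2(2n)$ and $G=M^{-1}$. The symbol $\lesssim$ hides an absolute constant. An unmarked norm is the Euclidean norm or its operator norm.

### A.1 Balanced Matrices and Walks

Add a sink $*$, and extend each $f\in\mathbb R^V$ by $f(*)=0$. Put $w_{uv}=-M_{uv}$ for distinct $u,v\in V$. Let $w_{u*}$ and $w_{*u}$ be the row sum and the column sum at $u$. Every node, including $*$, then has equal incoming and outgoing weight. Consequently

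$$(Mf)(u)=\sum_vw_{uv}(f(u)-f(v)),\qquad f^\top Mf=\tfrac12\sum_{u,v}w_{uv}(f(u)-f(v))^2. \tag{2}$$

The *walk of $M$* moves from $u$ to $v$ with probability $w_{uv}/M_{uu}$ and stops at $*$. Since $M$ is nonsingular, it stops almost surely, and $f^\top Mf>0$ for $f\neq0$.

Eliminating a node $z$ adds $w_{uz}w_{zv}/M_{zz}$ to $w_{uv}$ and discards loops. Thus each $M_T$ is balanced on $T$, and its diagonal entries are at most those of $M$. By (2), $\|\cdot\|_M$ is a norm. It equals $\|\cdot\|_{M^\top}$.

Let $H_Tf$ be the function that agrees with $f$ on $T$ and satisfies $MH_Tf=0$ outside $T$. The entry $H_T(u,v)$ is the probability that the walk from $u$ first meets $T$ at $v$. So $H_T$ is nonnegative, with row sums at most one. Define $H_T^*$ in the same way from $M^\top$. Block elimination gives

$$MH_T=M_T=(H_T^*)^\top M. \tag{3}$$

### A.2 Cited Tools

**Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.6). Let $X_i$ be independent centered $N\times N$ random matrices with $\|X_i\|\le b$. If $\|\sum\mathbb EX_iX_i^\top\|$ and $\|\sum\mathbb EX_i^\top X_i\|$ are at most $\nu$, then
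$$\Pr\Big[\big\|\textstyle\sum X_i\big\|\ge t\Big]\le2N\exp\big(-t^2/(2\nu+2bt/3)\big).$$

**Sign patterns** (Warren, 1968; Pollack and Roy, 1993). Any $q$ real polynomials of degree at most $d$ in $k\le q$ variables realize at most $(O(dq/k))^k$ sign vectors in $\{-,0,+\}^q$.

We also use Chernoff bounds and the existence of cubic expanders.

## B Related Work

**Sequence Models for Graphs.** The GSM framework and the HAC tokenizer are due to Behrouz et al. (2024). Lahoti et al. (2025) define graph SSMs through the resolvent. They evaluate it by a graph recurrence on acyclic graphs, and by inversion or a truncated series otherwise. Mathys et al. (2026) analyze sensitivity for linearized graph sequence models. Bechler-Speicher et al. (2026) prove depth separations between tokenizations, and Loveland et al. (2026) relate the distortion of a serialization to bandwidth. The low rank of an SSM across a cut, used in Theorem 2, is standard (Dao and Gu, 2024).

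**Approximate Inverses.** The closest results are the sparse inverse chains of Peng and Spielman (2014) and Lee et al. (2015), and the directed solvers of Cohen et al. (2017, 2018). These operators are applied through logarithmically many or more successive stages, or by triangular substitution. Multiplying the stages together need not preserve sparsity, so they do not give one scan. We know of no earlier approximate inverse for general directed graphs with a bounded number of factors and $n\log^{O(1)}n$ nonzeros. Those works do give much faster constructions than ours.

**Techniques.** Scaling to a balanced matrix is standard in directed solvers. The subset selection in Lemma 1 is from Lee et al. (2015), and summing symmetrized Schur complements is from Cohen et al. (2018). Lemma 4 extends the elimination and level-set argument of Schild et al. (2018) from undirected electrical flows to directed graphs and all their Schur complements. Lemma 5 draws on multilevel preconditioning (Bramble et al., 1990), guarantees in expectation for random hierarchies (Bartal, 1996), and the classical Caccioppoli test-function argument. Lemma 6 is a weighted form of entry sampling (Achlioptas and McSherry, 2007). Theorem 3 adapts the edge-overlap argument of Carlson et al. (2019).

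## C Proofs of the Positive Results

### C.1 An Undirected Graph That Controls $M$

**Lemma 1.** *Every balanced $M$ has a chain $V=S_0\supset\dots\supset S_J=\emptyset$, with $J\lesssim\ell$, with the following property. Put $B_j=S_j\setminus S_{j+1}$, and let $w^j$ and $d_j$ be the weights and the diagonal of $M_{S_j}$. Then*
$$\sum_{v\in B_j}\tfrac12(w^j_{uv}+w^j_{vu})\le\tfrac12d_j(u)\qquad(u\in B_j). \tag{4}$$
*The matrix $F=\sum_{j<J}\frac12(M_{S_j}+M_{S_j}^\top)$ is symmetric and balanced, and*
$$\|f\|_F\le\sqrt J\,\|f\|_M,\qquad |g^\top Mf|\le4\|g\|_F\|f\|_F. \tag{5}$$

Here $\|f\|_F^2=f^\top Ff$, in agreement with Definition 2.

*Proof.* Mark each node of $S_j$ independently with probability $1/4$. Keep a marked node $u$ if its symmetrized weight to the other marked nodes is at most $d_j(u)/2$. By Markov's inequality, a marked node is kept with probability at least $1/2$. So some outcome keeps at least $|S_j|/8$ nodes, and we take these as $B_j$. This gives (4) and $J\lesssim\ell$. That $F$ is balanced, and the first inequality in (5), follow from the definitions.

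For the second inequality, write $N=M_{S_j}$, $B=B_j$ and $D=\operatorname{diag}(d_j(u))_{u\in B}$. Then
$$g^\top(M_{S_j}-M_{S_{j+1}})f=(N^\top g)_B^\top\,(N_{BB})^{-1}(Nf)_B .$$
By (4), the symmetric part of $N_{BB}$ dominates $D/2$. Hence $\|D^{1/2}(N_{BB})^{-1}D^{1/2}\|\le2$.

Cauchy–Schwarz and (2) give $\|D^{-1/2}(Nf)_B\|^2\le2f^\top Nf$, and likewise for $N^\top g$. The displayed term is therefore at most $4(g^\top Ng)^{1/2}(f^\top Nf)^{1/2}$ in absolute value. Sum over $j$ and apply Cauchy–Schwarz. ∎

### C.2 Localization on Directed Graphs

Given an order $v_1,\dots,v_n$, put $T_i=\{v_i,\dots,v_n\}$ and
$$h_i=H_{T_i}e_{v_i},\qquad h_i^*=H^*_{T_i}e_{v_i},\qquad c_i=M_{T_i}(v_i,v_i)>0.$$
Let $Y$ and $Y^*$ be the matrices with columns $h_i/\sqrt{c_i}$ and $h_i^*/\sqrt{c_i}$.

**Lemma 2.** *For every order, $G=Y(Y^*)^\top$. For at least half of the orders, $\sum_i(h_i(u)+h_i^*(u))\lesssim\ell$ for all $u$.*

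*Proof.* If $i<j$, then $Mh_j$ is supported on $T_j$, where $h_i^*$ vanishes. If $i>j$, then $M^\top h_i^*$ is supported on $T_i$, where $h_j$ vanishes. Also $(h_i^*)^\top Mh_i=c_i$. Hence $(Y^*)^\top MY=I$, which gives the identity.

Call a visited node a *record* if its index exceeds that of every node visited before it. Then $h_i(u)$ is the probability that $v_i$ is a record of the walk from $u$. So $\sum_ih_i(u)$ is the expected number of records.

Fix a trajectory with $k$ distinct nodes of $V$, and choose the order uniformly. The $t$-th distinct node is a record with probability $1/t$, independently for different $t$. Thus
$$\mathbb E\,2^{\#\text{records}}=\prod_{t\le k}(1+1/t)\le n+1.$$
By Jensen's inequality, $\mathbb E\,2^{\sum_ih_i(u)}\le n+1$, and the same holds for $h^*$. By Markov's inequality and a union bound, all $2n$ sums are at most $\log_2(4n(n+1))$ with probability at least $1/2$. ∎

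Fix such an order. The next lemma is where balance takes the place of symmetry.

**Lemma 3.** *Suppose the positive entries of $Mh$ sum to at most $c$. Let $a\ge0$, $b>0$ and $f=\min\{(h-a)_+,b\}$. Then $\|f\|_M^2\le bc$.*

*Proof.* Fix $T$, and let $w$ be the weights of $M_T$ on $T\cup\{*\}$. Choose $\Phi$ with $\Phi'(t)=\min\{(t-a)_+,b\}$. Since $0\le\Phi''\le1$ almost everywhere,
$$\Phi(t)-\Phi(s)-\Phi'(s)(t-s)\ge\tfrac12(\Phi'(t)-\Phi'(s))^2.$$
Incoming and outgoing weights agree, so $\sum_{u,v}w_{uv}[\Phi(h(v))-\Phi(h(u))]=0$. Using $\Phi'(h(*))=0$ and adding this zero sum, we obtain
$$f^\top M_Th=\sum_{u,v}w_{uv}\Phi'(h(u))(h(u)-h(v))\ge\tfrac12\sum_{u,v}w_{uv}(f(u)-f(v))^2=f^\top M_Tf.$$
On the other hand, (3) gives $f^\top M_Th=(H_T^*f)^\top Mh$. This is at most $bc$, because $0\le H_T^*f\le b$. ∎

Let $\eta$ be the largest power of two that is at most $1/(2n+2)$. Put
$$\Theta=\{\eta,2\eta,4\eta,\dots,1/2\},\qquad\psi_\theta(t)=\min\{(t/\theta-1)_+,1\}.$$
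Every function $h$ with values in $[0,1]$ is a sum of $O(\ell)$ *slices*:
$$h=\min\{h,\eta\}+\sum_{\theta\in\Theta}\theta\,\psi_\theta(h). \tag{6}$$

**Lemma 4 (Localization).** *Let each index $\alpha$ of a finite set have two anchors in $V\cup\{*\}$. Suppose that each slice $f$ of each $h_i$ is assigned a vector $a(f)$ such that*

- *$\|a(f)\|\le\kappa\|f\|_M$, and*
- *$a_\alpha(f)=0$ whenever $f$ vanishes at both anchors of $\alpha$.*

*Let $A$ have $i$-th column $c_i^{-1/2}\sum_fa(f)$, where the sum is over the slices of $h_i$. Then $\||A|\|\lesssim\kappa\ell$. The same holds for the functions $h_i^*$.*

*Proof.* Fix a nonnegative unit vector $y$. For $v\in V$, let $\mu(v)$ be the sum of $y_\alpha^2$ over the indices anchored at $v$. Then $\mu(V)\le2$.

By (3), the only positive entry of $Mh_i$ is $c_i$. The slice $f=\theta\psi_\theta(h_i)$ is supported on $\{h_i>\theta\}$, so Lemma 3 and Cauchy–Schwarz give
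$$\langle y,|a(f)|\rangle^2\le\kappa^2c_i\,\theta\,\mu\{h_i>\theta\}.$$
For the bottom slice the bound is $\kappa^2c_i\eta$. Also $\sum_\theta\theta\,\mu\{h_i>\theta\}\le2\langle\mu,h_i\rangle$. Cauchy–Schwarz over the slices, followed by Lemma 2, now gives
$$\big\||A|^\top y\big\|^2\lesssim\kappa^2\ell\sum_i\big(\eta+\langle\mu,h_i\rangle\big)\lesssim\kappa^2\ell^2 .$$
For $h_i^*$, apply the same argument to $M^\top$. ∎

A first consequence is a converse to the first inequality in (5):

$$\|f\|_M\lesssim\ell^{5/2}\|f\|_F. \tag{7}$$

To prove it, fix $T$. Apply Lemma 4 with the edges of $M_T$ as indices, their endpoints as anchors, and
$$a_{uv}(f)=\sqrt{w_{uv}/2}\,(f(u)-f(v)).$$
Here $\kappa=1$ and $\|At\|^2=(Yt)^\top M_T(Yt)$. Since $T$ is arbitrary, $\|Yt\|_M\lesssim\ell\|t\|$ for all $t$. Likewise $\|Y^*t\|_M\lesssim\ell\|t\|$.

Given $f$, put $t=(Y^*)^\top Mf$, so that $f=Yt$. By (5),
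$$\|t\|^2=(Y^*t)^\top Mf\lesssim\ell^{3/2}\|t\|\,\|f\|_F.$$
Together with $\|f\|_M\lesssim\ell\|t\|$, this proves (7).

### C.3 A Sparse Dictionary of Soft Clusters

Lemma 4 does not require $a(f)$ to be linear in $f$. It is therefore enough to find a dictionary that works for a short list of functions.

**Lemma 5.** *Let $F$ be symmetric and balanced, and let a list of $O(n\ell)$ functions on $V$ be given. There are atoms $z_\alpha\in\mathbb R^V$, each with $\|z_\alpha\|_F=1$ and two anchors, such that:*

1. *At most $\Delta\lesssim\ell^4$ atoms are nonzero at any node.*
2. *Every listed $f$ equals $\sum_\alpha a_\alpha z_\alpha$ for some $a$ with $\|a\|^2\lesssim\ell^3\|f\|_F^2$, where $a_\alpha=0$ whenever $f$ vanishes at both anchors of $\alpha$.*

*Proof.* We work on the undirected graph of $F$, with node set $V\cup\{*\}$, weights $w_e$ and Laplacian $\mathcal L$. Auxiliary functions may be nonzero at $*$. On an edge, $\nabla g$ denotes the difference of the two values of $g$, in a fixed orientation, and $\bar g$ denotes their mean. Put
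$$\mathcal E(g)=\sum_ew_e(\nabla g)^2,\qquad\Gamma(\psi,g)=\sum_ew_e(\nabla\psi)^2\,\overline{g^2}.$$
If $g(*)=0$, then $\mathcal E(g)=\|g\|_F^2$. The product rule $\nabla(\psi g)=\bar\psi\nabla g+\bar g\nabla\psi$ gives
$$\mathcal E(\psi g)\le2\sum_ew_e\overline{\psi^2}(\nabla g)^2+2\Gamma(\psi,g). \tag{8}$$

Apply Lemma 1 to $F$ itself. Throughout this proof, $S_j,B_j,w^j,d_j$ refer to that chain. The *terminals* of level $j$ are the nodes of $S_j\cup\{*\}$. Let $p^j_v(u)$ be the probability that $v$ is the first terminal met by the walk from $u$. Then $\sum_vp_v^j=1$, and $\mathcal Lp_v^j=0$ away from the terminals. For $v\in S_j$ we have $(\mathcal Lp^j_v)(v)=d_j(v)$. We define $d_j(*)$ by the same formula.

**Step 1: a gradient estimate.** We claim that for every terminal $v$ of level $j$ and every $g$,
$$\sum_{\theta\in\Theta}\theta\,\Gamma(\psi_\theta(p_v^j),g)\lesssim\ell^2\sum_ew_e\big(\overline{p_v^j}+\eta\big)(\nabla g)^2+\ell\,d_j(v)g(v)^2. \tag{9}$$

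Write $p=p_v^j$, $\chi=\ln(1+p/\eta)$, $\omega=\nabla p\,\nabla\chi$ and $\Lambda=\ln(1+1/\eta)\lesssim\ell$. On an edge, let $I$ be the interval between the two values of $p$. Then $\omega=|I|\int_Idt/(t+\eta)$. It follows that
$$(\nabla p)^2\le(2\bar p+\eta)\,\omega,\qquad\sum_\theta\theta(\nabla\psi_\theta(p))^2=\sum_\theta\frac{|I\cap[\theta,2\theta]|^2}{\theta}\le3\omega .$$
The second bound uses $t+\eta\le3\theta$ on $[\theta,2\theta]$.

The function $\chi$ vanishes at all terminals other than $v$. Pairing $\mathcal Lp$ with $\chi g^2$ therefore gives
$$\sum_ew_e\big[\omega\,\overline{g^2}+\bar\chi\,\nabla p\,\nabla(g^2)\big]=\Lambda d_j(v)g(v)^2 .$$
Since $|\nabla(g^2)|\le2|\nabla g|(\overline{g^2})^{1/2}$,
$$|\bar\chi\,\nabla p\,\nabla(g^2)|\le\tfrac12\omega\,\overline{g^2}+2\Lambda^2(2\bar p+\eta)(\nabla g)^2.$$
Absorbing the first term proves (9). When we sum (9) over $v$, we will use $\sum_v(\overline{p_v^j}+\eta)\le2$.

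**Step 2: consecutive levels are close.** Fix $f\in\mathbb R^V$ and $j<J$. Put
$$r(u)^2=\sum_vp_v^{j+1}(u)(f(u)-f(v))^2,\qquad R^2=\sum_{u\in B_j}d_j(u)r(u)^2.$$
The function $r$ vanishes on the terminals of level $j+1$. For $u\in B_j$, the Markov property gives $d_j(u)p_v^{j+1}(u)=\sum_{u'}w^j_{uu'}p_v^{j+1}(u')$. Split $f(u)-f(v)$ at $f(u')$ and use Minkowski's inequality:
$$R\le\Big(\sum_{u\in B_j}\sum_{u'}w^j_{uu'}(f(u)-f(u'))^2\Big)^{1/2}+\Big(\sum_{u,u'\in B_j}w^j_{uu'}r(u')^2\Big)^{1/2}.$$
The first term is at most $\sqrt{2\mathcal E(f)}$, because $F_{S_j}\preceq F$. The second is at most $R/\sqrt2$ by (4). Hence
$$R^2\lesssim\mathcal E(f). \tag{10}$$

**Step 3: random atoms.** Let $s$ be a sufficiently large constant multiple of $\ell$, rounded up. For each level $j$, terminal $v$ and $\theta\in\Theta$, make $s$ trials. Each trial independently creates, with probability $\theta$, a *bump* $\psi_\theta(p_v^j)$ with anchor $v$. We write $\phi_a$ and $v_a$ for a created bump and its anchor. Let $N_j$ be the sum of the created bumps of level $j$.

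By (6), $\mathbb EN_j(u)=s\sum_v(p_v^j(u)-\eta)_+$, which lies in $[s/2,s]$. The expected number of level-$j$ bumps that are nonzero at $u$ is at most $2s$. Call the outcome *good* if, for all $j$ and $u$, this number is at most $4s$ and $N_j(u)\ge s/4$. By Chernoff bounds, the outcome is good with probability at least $0.9$.

For a good outcome, define $f_j=\sum_af(v_a)\phi_a/N_j$, summing over level $j$. Then $f_0=f$ and $f_J=0$. Telescoping gives
$$f=\sum_{j<J}\ \sum_{\substack{a\text{ of level }j\\ b\text{ of level }j+1}}(f(v_a)-f(v_b))\,z_{ab},\qquad z_{ab}=\frac{\phi_a\phi_b}{N_jN_{j+1}}. \tag{11}$$
Discard the pairs with $v_a=v_b$ or $z_{ab}=0$. The remaining $z_{ab}$ vanish at $*$, because only bumps anchored at $*$ are nonzero there. Normalize them to unit energy and give them the anchors $v_a,v_b$.

At most $16s^2J\lesssim\ell^3$ atoms are nonzero at a node. The coefficients in (11) have the required vanishing property. After normalization their squared norm is $\sum_jW_j$, where
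$$W_j=\sum_{a,b}(f(v_a)-f(v_b))^2\,\mathcal E(z_{ab}).$$

**Step 4: the coefficients are small in expectation.** Fix $j$. In the sums below, $a,b,c$ range over the bumps of both levels $j$ and $j+1$. Put
$$g_b=\phi_b\cdot(f-f(v_b)),\qquad m_a=\phi_a/(N_jN_{j+1}).$$
Each term of (11) at this level equals $m_ag_b-m_bg_a$. Hence $W_j\lesssim\sum_{a,b}\mathcal E(m_ag_b)$.

For a good outcome, $\sum_am_a^2\lesssim s^{-3}$ at every node. On every edge,
$$|\nabla(1/(N_jN_{j+1}))|\lesssim s^{-3}\sum_c|\nabla\phi_c|,$$
and this sum has at most $16s$ nonzero terms. So $\sum_a(\nabla m_a)^2\lesssim s^{-4}\sum_c(\nabla\phi_c)^2$. By (8),
$$W_j\lesssim s^{-3}\sum_b\mathcal E(g_b)+s^{-4}\sum_{b,c}\Gamma(\phi_c,g_b). \tag{12}$$

The right side is defined and nonnegative for every outcome, so we bound its unconditional expectation. Apply (9) with $g=f-f(v)$, for which the last term vanishes, and sum over $v$:
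$$\mathbb E\sum_b\Gamma(\phi_b,f-f(v_b))\lesssim s\ell^2\mathcal E(f).$$
Since $|g_b|\le|f-f(v_b)|$, this bounds the terms of (12) with $c=b$. Combined with (8) and $\mathbb E\sum_b\phi_b^2\le2s$, it also gives
$$\mathbb E\sum_b\mathcal E(g_b)\lesssim s\ell^2\mathcal E(f).$$

Distinct trials are independent. For the terms with $c\ne b$ we may therefore fix $b$, apply (9) with $g=g_b$, and sum over the terminals:
$$\mathbb E\sum_{b\neq c}\Gamma(\phi_c,g_b)\lesssim s\,\mathbb E\sum_b\Big[\ell^2\mathcal E(g_b)+\ell\sum_{k\in\{j,j+1\}}\ \sum_{u\in S_k\cup\{*\}}d_k(u)g_b(u)^2\Big].$$
Each $g_b$ vanishes on all terminals of its own level. So the last sum only has terms with $b$ of level $j+1$, $k=j$ and $u\in B_j$. For such $u$, (6) gives $\mathbb E\sum_bg_b(u)^2\le s\,r(u)^2$. By (10), the whole expression is $O(s^2\ell^4)\,\mathcal E(f)$.

Substituting into (12) gives
$$\mathbb E[W_j\mathbf 1_{\rm good}]\lesssim s^{-2}\ell^4\,\mathcal E(f)\lesssim\ell^2\mathcal E(f).$$

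**Step 5: repetition.** By Markov's inequality, for each fixed $f$ there is probability at least $0.8$ that the outcome is good and $\sum_jW_j\lesssim\ell^3\mathcal E(f)$. Make $O(\ell)$ independent repetitions and keep the atoms of all good ones. With probability at least $1/2$, every listed function succeeds in some repetition. Expand it using that repetition alone. ∎

### C.4 Sampling a Matrix with Bounded Absolute Norm

**Lemma 6.** *Let $C$ be an $N\times N$ matrix with $\||C|\|\le R$, and let $0<\delta\le R$. For some $k\lesssim R^2\delta^{-2}\log(2N)$, there are matrices $C_1$ with at most $k$ nonzeros per row and $C_2$ with at most $k$ nonzeros per column such that $\|C-C_1-C_2\|\le\delta$.*

*Proof.* Put $W=|C|+|C|^\top$ and $\sigma=\sum_{t\ge0}(W/4R)^t\mathbf 1$. The vector $\sigma$ is positive, and $W\sigma\le4R\sigma$.

Let $T$ keep the entries $C_{\alpha\beta}$ with $\sigma_\beta\ge\sigma_\alpha$. Both $T$ and $(C-T)^\top$ are supported on such pairs, and their entries are bounded in absolute value by those of $W$. It suffices to approximate any matrix $T$ with these two properties within $\delta/2$ by a row-sparse matrix.

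In each row $\alpha$, make $k$ independent draws. A draw selects $\beta$ with probability $|T_{\alpha\beta}|\sigma_\beta/(4R\sigma_\alpha)$, and selects nothing with the remaining probability. Selecting $\beta$ contributes
$$X=\operatorname{sign}(T_{\alpha\beta})\,\frac{4R\sigma_\alpha}{k\sigma_\beta}\,e_\alpha e_\beta^\top .$$
The contributions have total expectation $T$, and each has norm at most $4R/k$. The matrices $\sum\mathbb EXX^\top$ and $\sum\mathbb EX^\top X$ are diagonal, with respective entries
$$\frac{4R}k\sum_\beta|T_{\alpha\beta}|\frac{\sigma_\alpha}{\sigma_\beta}\qquad\text{and}\qquad\frac{4R}k\sum_\alpha|T_{\alpha\beta}|\frac{\sigma_\alpha}{\sigma_\beta}.$$
Both are at most $16R^2/k$ because $W\sigma\le4R\sigma$. For the first we also use $\sigma_\alpha/\sigma_\beta\le\sigma_\beta/\sigma_\alpha$ on the support of $T$.

Centering does not increase these second moments and at most doubles the norm bound. The matrix Bernstein inequality completes the proof. ∎

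### C.5 Proof of Theorem 1

Take $F$ from Lemma 1. Apply Lemma 5 to the slices of all $h_i$ and $h_i^*$, and let $Z$ have the atoms as columns. It has at most $\Delta\lesssim\ell^4$ nonzeros per row, and hence at most $n\Delta$ columns.

By (5), the expansions satisfy the hypotheses of Lemma 4 with $\kappa\lesssim\ell^2$. We obtain $Y=ZA$ and $Y^*=ZA^*$, with $\||A|\|,\||A^*|\|\lesssim\ell^3$. By Lemma 2,
$$G=ZCZ^\top,\qquad C=A(A^*)^\top,\qquad\||C|\|\lesssim\ell^6 .$$

Apply Lemma 6 to $C$, and set
$$Q=[\,ZC_1\ \ Z\,],\qquad K=[\,Z\ \ ZC_2^\top\,],\qquad S=QK^\top=Z(C_1+C_2)Z^\top .$$
Each row of $Q$ and $K$ has at most $\Delta(k+1)$ nonzeros.

At most $2\Delta$ atoms change across any edge of $F$, and each atom has unit energy. Cauchy–Schwarz on each edge gives $\|Za\|_F\le\sqrt{2\Delta}\,\|a\|$. By (5) and duality, $\|Z^\top Mf\|\le4\sqrt{2\Delta}\,\|f\|_F$. Therefore
$$\|(S-G)Mf\|_F\le8\Delta\delta\,\|f\|_F .$$
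Using (7) on the left and (5) on the right,
$$\|(S-G)Mf\|_M\lesssim\ell^7\delta\,\|f\|_M .$$

Take $\delta$ to be a small constant multiple of $\varepsilon/\ell^7$, and put $f=Gx$. This is the required error bound. Since $k\lesssim\ell^{12}\delta^{-2}\ell\lesssim\varepsilon^{-2}\ell^{27}$, each row has $O(\varepsilon^{-2}\ell^{31})$ nonzeros. Section 2.1 turns the factorization into a scan.

The construction solves polynomially many linear systems. Each random choice succeeds with constant probability, and its success can be checked in polynomial time. ∎

### C.6 Proofs of the Corollaries

*Corollary 1.* Suppose first that $P\ge0$. Apply Theorem 1 to the matrix $M$ in (1), obtaining $S_0$. Put $S=\operatorname{diag}(\xi)S_0\operatorname{diag}(\zeta)$. Then
$$I-S(I-P)=\operatorname{diag}(\xi)\,(I-S_0M)\operatorname{diag}(\xi)^{-1}.$$
The claim follows in the norm $y\mapsto\|\operatorname{diag}(\xi)^{-1}y\|_M$.

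In general, split $P=P_+-P_-$ into its positive and negative parts, and put
$$\hat P=\begin{pmatrix}P_+&P_-\\P_-&P_+\end{pmatrix},\qquad E=\begin{pmatrix}I\\-I\end{pmatrix}.$$
The matrix $\hat P$ is nonnegative, has the same spectral radius as $|P|$, and satisfies $\hat PE=EP$. Take $\hat S$ for $\hat P$, and set $S=\frac12E^\top\hat SE$. This at most doubles the row sparsity of the factors.

The norm for $\hat P$ is invariant under swapping the two copies, so the projection $\frac12EE^\top$ does not increase it. Measure $y$ by the norm of $Ey$. The claim follows from
$$E\big(I-S(I-P)\big)=\tfrac12EE^\top\big(I-\hat S(I-\hat P)\big)E. \qquad∎$$

*Corollary 2.* Taking $T=\{u\}$ in Definition 2 gives $|f(u)|\le\sqrt{G_{uu}}\,\|f\|_M$. By (3), $Ge_v=G_{vv}H_{\{v\}}e_v$, so this function has values in $[0,G_{vv}]$. Lemma 3 with $a=0$, $b=G_{vv}$ and $c=1$ gives $\|Ge_v\|_M^2\le G_{vv}$. Now apply Theorem 1 with $x=e_v$. ∎

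*Corollary 3.* Each block multiplies the error by $I-S(I-P)$. For $P\ge0$, the entries of $\xi$ lie in $[1,\tau]$ and those of $\zeta$ in $[1,n\tau]$. Hence $G_{uu}\le\tau$ and $M_{uu}\le n\tau^2$, which gives
$$\tau^{-1}\|f\|_\infty^2\le\|f\|_M^2\le2n^2\tau^2\|f\|_\infty^2.$$
So the norm of Corollary 1 is within a factor $\operatorname{poly}(n\tau)$ of the maximum norm. ∎

## D Proofs of the Negative Results

### D.1 Proof of Theorem 2

Take a cubic expander on an even number $q=\Theta(r)$ of nodes. Choose $q$ large enough that every bisection cuts a matching of $2r+2$ edges. Replace each edge by a path of length $2m$. Let $\mathcal L$ be the Laplacian of the resulting graph, and put $M=\mathcal L+e_1e_1^\top$. If the entries of $x$ sum to zero, then $x^\top Gx=x^\top\mathcal L^+x$.

Suppose a model of cut rank at most $r$ has error at most $\varepsilon<1$. Its output at $0$ is $0$. Its Jacobian $S$ at $0$ satisfies the same error bound, so
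$$(1-\varepsilon)\,x^\top Gx\le x^\top Sx\le(1+\varepsilon)\,x^\top Gx\qquad\text{for all }x.$$

Choose a prefix $X$ containing exactly half of the $q$ original nodes. There are $2r+2$ vertex-disjoint subdivided edges whose endpoints lie on different sides. On the $k$-th, choose an edge $u_kv_k$ with $u_k\in X$ and $v_k\notin X$. For $a\in\mathbb R^{2r+2}$, put
$$x'=\sum_ka_ke_{u_k},\qquad x''=-\sum_ka_ke_{v_k},\qquad x=x'+x''.$$
The conditions $\sum_ka_k=0$, $(Sx'')_X=0$ and $(Sx')_{V\setminus X}=0$ have total rank at most $2r+1$. Choose a unit vector $a$ that satisfies them. Then
$$x^\top Sx=x'^\top Sx'+x''^\top Sx''\ge(1-\varepsilon)\,x'^\top Gx' .$$
Routing $a_k$ along the edge $u_kv_k$ shows that $x^\top Gx\le1$. Thus $x^\top Sx\le2$.

To bound $x'^\top Gx'$ from below, let $t_k(u)=(1-\operatorname{dist}(u,u_k)/m)_+$. The nodes $u_k$ are at pairwise distance at least $2m$, so these functions change on disjoint sets of edges. Each changes on at most $3m$ edges, by $1/m$ on each. Hence $f=\sum_ka_kt_k$ satisfies $f^\top\mathcal Lf\le3/m$ and $\langle x',f\rangle=1$. Cauchy–Schwarz gives $x'^\top Gx'\ge m/3$.

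We conclude that $(1-\varepsilon)m/3\le2$. ∎

### D.2 Proof of Theorem 3

Put $d=\lfloor1/(700\varepsilon^2)\rfloor\le n^{1/3}$. Consider the simple bipartite graphs that are unions of $d$ perfect matchings between two fixed sets of size $n/2$. Each arises from at most $d^{\,nd/2}$ tuples of matchings. For large $n$, their number is therefore at least
$$\frac{((n/2)!)^d}{d^{\,nd/2}}\ge\Big(\frac n{2ed}\Big)^{nd/2}\ge n^{nd/4}.$$

For such a graph, let $A$ be its biadjacency matrix divided by $d$, so that $\|A\|\le1$. Set
$$M=\begin{pmatrix}I&-A\\0&I\end{pmatrix},\qquad G=\begin{pmatrix}I&A\\0&I\end{pmatrix}.$$
The matrix $M$ is balanced. Taking $T=V$ gives $\|f\|_M^2\ge\frac12\|f\|^2$. Every $M_T$ has absolute row and column sums at most two, so $\|f\|_M^2\le2\|f\|^2$. A scan of error at most $\varepsilon$ therefore satisfies $\|S-G\|\le4\varepsilon$. In particular, the entries of $S$ lie in $[-2,2]$.

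Suppose every graph in the family has such a scan with $N\le n^2$ tokens, padding shorter scans if needed. There are $n^N$ sequences $\pi$. For each of them, the entries of $S$ are polynomials of degree at most $N+2$ in the $3N$ positional parameters.

Round these entries down to multiples of $n^{-2}$. The rounded matrix is determined by the signs of $O(n^4)$ polynomials. By the sign-pattern bound, only $n^{O(N)}$ rounded matrices occur.

If two graphs give the same rounded matrix, then $\|A-A'\|\le8\varepsilon+1/n\le9\varepsilon$. The number of edges in which they differ is
$$d^2\sum_{u,v}(A_{uv}-A'_{uv})^2\le d^2\cdot\frac n2\cdot81\varepsilon^2\le\frac{nd}{16}.$$
So each rounded matrix serves at most $(n^2)^{nd/16}=n^{nd/8}$ graphs. It follows that $n^{O(N)}\ge n^{nd/8}$, and hence $N=\Omega(nd)=\Omega(n/\varepsilon^2)$. ∎
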